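# A short proof of the complexity bounds for a parallel parabolic solver with coarse-first multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Venetië and Westerdiep introduced a wavelet-in-time, multigrid-in-space solver for the reaction-diffusion equation, with linear serial and logarithmic space-time-parallel complexity at fixed tolerance. We give an elementary proof of their complexity bounds that needs no parabolic inf-sup theory. We assume nested quasi-uniform meshes, stable local wavelets, and uniformly convergent multigrid; the last property we also prove under full elliptic regularity. Our multigrid cycles start on the coarsest grid and use a fixed, sufficiently large number of smoothing steps. Some condition on the cycle is necessary: the ordinary red-black V-cycle in one dimension meets the original hypotheses, but gives iteration counts that are unbounded over data of bounded norm.

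## 1 Introduction

This paper concerns the cost of solving a parabolic equation on the whole space-time cylinder at once. This approach removes the sequential bottleneck of time-stepping, provided that the resulting large system has a good parallel preconditioner.

Andreev [And16] built a preconditioner from wavelets in time and multigrid in space. Neumüller and Smears [NS19] used a sine transform in time, at the price of a logarithmic factor in the serial cost. Van Venetië and Westerdiep [vVW21] combined wavelets with the formulation of [SW21]. Later work includes a matrix derivation of this type of preconditioner [BSS25, App. A] and a different solver based on condensation in time [CMS27].

**Parallel complexity.** Let $N_t$ and $N_{\mathbf x}$ count the unknowns in time and space. As in [vVW21], processors are plentiful, communication is free, and assembly is not counted. The main theorem [vVW21, Thm. 7] states that a fixed tolerance is reached in runtime $\mathcal O(N_tN_{\mathbf x})$ serially, $\mathcal O(\log(N_t)N_{\mathbf x})$ parallel in time, and $\mathcal O(\log(N_tN_{\mathbf x}))$ parallel in space and time.

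The substance of that theorem is a uniform bound on the number of iterations. In [vVW21] this bound is assembled from the inf-sup theory of [SS09, SW21], a wavelet characterization of the parabolic solution space, the block preconditioner theorem of [SvVW22, §5.6.2], and the multigrid theorem of [OR00].

**Our contribution.** We replace these inputs by a scalar estimate (Lemma 1), a geometric recursion (Lemma 3), and a telescoping sum (Lemma 4). Beyond the defining properties of the wavelets, we use only textbook finite element estimates and the convergence bound for conjugate gradients. One operation count then gives all three complexities.

One hypothesis has to be corrected. The preconditioner has blocks $\mathbf K_j\mathbf A\mathbf K_j$, and [vVW21, Thm. 4] asks only that $\mathbf K_j$ be spectrally equivalent to $(\mathbf A+2^j\mathbf M)^{-1}$, with $\mathbf A$ and $\mathbf M$ the stiffness and mass matrices. Proposition 7 shows that this is insufficient, even for a standard V-cycle. Our theorem covers every choice of spatial solvers of the required cost for which the preconditioner is optimal. We prove that running the two halves of a uniformly convergent V-cycle in the opposite order, with enough smoothing, is such a choice. The rest of the algorithm is unchanged.

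Several ingredients are known. Lemma 1 is a scalar form of the energy identity and block diagonalization in [And16, NS19, SW21], and its last step is the factorization of [PW12]. Lemma 4 is a classical argument in the manner of [BH83, Xu92, OR00]. The recursion in Lemma 3 is that of nested iteration and cascadic multigrid [Hac85, Ch. 5; BD96]. Its use here, and Proposition 7, are new to our knowledge. That spectral equivalence need not survive squaring was pointed out in [BP86], and [NS19, (4.7)] accordingly includes a separate hypothesis on the spatial solvers.

**Organization of this paper.** In §2 we describe the algorithm, and in §3 we analyze its preconditioner. The complexity theorem is proved in §4. The counterexample, which that proof does not use, is in §5. Closing remarks are in §6.

**Notations.** Constants hidden in $\lesssim$, $\eqsim$ and $\mathcal O$ are independent of all level indices and of the shift $\tau$ introduced below. Between symmetric matrices, $\eqsim$ compares quadratic forms. We write $|\mathbf x|$ for the Euclidean norm and $|\mathbf x|_{\mathbf B}^2:=\mathbf x^\top\mathbf B\mathbf x$.

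We call a matrix with $\mathcal O(n)$ rows and columns *fast* if it can be applied in $\mathcal O(n)$ operations, arranged in $\mathcal O(1+\log n)$ rounds of mutually independent operations. *Sparse* matrices, meaning those with $\mathcal O(1)$ nonzeros in each row and column, are fast.

## 2 The reaction-diffusion equation and its discretization

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, $I:=(0,1)$, $H:=L_2(\Omega)$ and $V:=H^1_0(\Omega)$. For a symmetric positive definite $\mathbf D\in\mathbb R^{d\times d}$ and $c\ge0$, put
$$a(v,w):=\int_\Omega\mathbf D\nabla v\cdot\nabla w+cvw\,\mathrm d\mathbf x,\qquad\|v\|_V^2:=a(v,v).$$
With $Y:=L_2(I;V)$ and data $(g,u_0)\in Y'\times H$, the problem reads $u'+a(u,\cdot)=g$, $u(0)=u_0$. Errors are measured in the norm
$$\|u\|_X^2:=\int_I\|u'\|_{V'}^2+\|u\|_V^2\,\mathrm dt+\|u(1)\|_H^2 .$$

### 2.1 Finite elements in space

Let $V_0\subset\dots\subset V_L\subset V$ be Lagrange spaces of a fixed degree on nested, shape-regular, quasi-uniform triangulations. Level $k$ has mesh width $\eqsim2^{-k}$ and $\dim V_k\eqsim2^{kd}$. Put $V_{-1}:=\{0\}$ and $N_{\mathbf x}:=\dim V_L$.

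We use the standard approximation, inverse and scaling estimates [BS08]. For $k\ge-1$,
$$\min_{v\in V_k}\big(\|z-v\|_V+2^k\|z-v\|_H\big)\lesssim\begin{cases}\|z\|_V&(z\in V),\\2^{-k}\|z\|_{H^2(\Omega)}&(z\in V\cap H^2(\Omega)),\end{cases}\tag{1}$$
and for $v\in V_k$ with nodal vector $\mathbf v$,
$$\|v\|_V\lesssim2^k\|v\|_H,\qquad\|v\|_H^2\eqsim2^{-kd}|\mathbf v|^2.\tag{2}$$
Let $\mathbf A$ and $\mathbf M$ be the Gram matrices of the nodal basis $\Phi_{\mathbf x}$ of $V_L$ in $V$ and $H$, and set $\mathbf C_j:=\mathbf A+2^j\mathbf M$.

### 2.2 Wavelets in time

On a quasi-uniform partition of $I$, let $Y_t$ be the piecewise polynomials of a fixed positive degree, with the orthogonal Legendre basis $\Xi$. Let $X_t:=Y_t\cap H^1(I)$, with nodal basis $\Phi_t$ and dimension $N_t$.

As in [vVW21, §§3.2–3.3], $X_t$ also carries a wavelet basis $\{\sigma_\lambda\}$ with levels $|\lambda|=0,\dots,J$, such that $y=\sum_\lambda y_\lambda\sigma_\lambda$ satisfies
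$$\|y\|_{L_2(I)}^2\eqsim\sum_\lambda y_\lambda^2,\qquad\|y\|_{H^1(I)}^2\eqsim\sum_\lambda4^{|\lambda|}y_\lambda^2.\tag{3}$$
The transform $\mathbf W_t$ from wavelet to nodal coordinates consists of $J\lesssim\log N_t$ sparse two-scale steps of geometrically growing size. Hence $\mathbf W_t$ and $\mathbf W_t^\top$ are fast. See [Ste98, Dij09] for such bases.

### 2.3 Solving the system

With $\xi,\tilde\xi\in\Xi$ and $\phi\in\Phi_t$, define the sparse matrices
$$\mathbf T:=\Big[\int_I\xi\phi'\Big]_{\xi,\phi},\quad\mathbf N:=\Big[\int_I\xi\phi\Big]_{\xi,\phi},\quad\mathbf O:=\Big[\int_I\xi\tilde\xi\Big]_{\xi,\tilde\xi},\quad\boldsymbol\Gamma_0:=\Phi_t(0)\Phi_t(0)^\top .$$
The matrix $\mathbf O$ is diagonal. Given a symmetric $\mathbf K_{\mathbf x}\eqsim\mathbf A^{-1}$, put
$$\mathbf B:=\mathbf T\otimes\mathbf M+\mathbf N\otimes\mathbf A,\qquad\mathbf K_Y:=\mathbf O^{-1}\otimes\mathbf K_{\mathbf x},\qquad\mathbf g:=g(\Xi\otimes\Phi_{\mathbf x}).$$
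The discrete solution $u^\delta\in X_t\otimes V_L$ has nodal vector $\mathbf S^{-1}\mathbf f$, where
$$\mathbf S:=\mathbf B^\top\mathbf K_Y\mathbf B+\boldsymbol\Gamma_0\otimes\mathbf M,\qquad\mathbf f:=\mathbf B^\top\mathbf K_Y\mathbf g+\Phi_t(0)\otimes\langle u_0,\Phi_{\mathbf x}\rangle_H.$$

Set $\mathbf W:=\mathbf W_t\otimes\mathbf{Id}$ and $\hat{\mathbf S}:=\mathbf W^\top\mathbf S\mathbf W$. The algorithm of [vVW21] applies preconditioned conjugate gradients (PCG) to $\hat{\mathbf S}\mathbf w=\mathbf W^\top\mathbf f$. Its preconditioner is
$$\mathbf K_X:=\operatorname{blockdiag}\big[\mathbf K_{|\lambda|}\mathbf A\mathbf K_{|\lambda|}\big]_\lambda,$$
where $\mathbf K_j$ is a symmetric approximate inverse of $\mathbf C_j$. Starting from zero, it stops at the first iterate $\mathbf w_n$ whose residual satisfies $|\mathbf r_n|_{\mathbf K_X}\le\epsilon$, and returns the function $u_n^\delta$ with nodal vector $\mathbf W\mathbf w_n$.

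## 3 Preconditioning the Schur complement

### 3.1 Reduction to a single spatial mode

**Lemma 1.** *We have $\hat{\mathbf S}\eqsim\mathbf G:=\operatorname{blockdiag}[\mathbf C_{|\lambda|}\mathbf A^{-1}\mathbf C_{|\lambda|}]_\lambda$. Consequently, $\mathbf K_X\eqsim\hat{\mathbf S}^{-1}$ if and only if*
$$|\mathbf K_j\mathbf C_j\mathbf x|_{\mathbf A}\eqsim|\mathbf x|_{\mathbf A}\qquad(\mathbf x\in\mathbb R^{N_{\mathbf x}},\ 0\le j\le J).\tag{4}$$

*Proof.* Let $u\in X_t\otimes V_L$ have wavelet coordinates $\mathbf w$, and let $\mathbf u(t)$ be the nodal vector of $u(t)$. The entries of $\mathbf M\mathbf u'+\mathbf A\mathbf u$ lie in $Y_t$, and $\mathbf B\mathbf W\mathbf w$ lists their inner products with $\Xi$. Parseval's identity gives
$$|\mathbf w|_{\hat{\mathbf S}}^2=\int_I|\mathbf M\mathbf u'+\mathbf A\mathbf u|_{\mathbf K_{\mathbf x}}^2\,\mathrm dt+|\mathbf u(0)|_{\mathbf M}^2.\tag{5}$$

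Replace $\mathbf K_{\mathbf x}$ by the equivalent $\mathbf A^{-1}$, and expand $\mathbf u(t)$ in $\mathbf M$-orthonormal eigenvectors of $\mathbf A\mathbf x=\mu\mathbf M\mathbf x$. The modes decouple. With norms in $L_2(I)$, a mode with coefficient $y\in X_t$ contributes
$$\mu^{-1}\|y'+\mu y\|^2+y(0)^2=\mu^{-1}\|y'\|^2+\mu\|y\|^2+y(1)^2.\tag{6}$$
Poincaré's inequality gives $\mu\gtrsim1$, and $y(1)^2=\int_I(ty^2)'\,\mathrm dt\le(1+\mu)\|y\|^2+\mu^{-1}\|y'\|^2$. By this and (3), the quantity (6) is equivalent to
$$\mu^{-1}\|y\|_{H^1(I)}^2+\mu\|y\|^2\eqsim\sum_\lambda\frac{4^{|\lambda|}+\mu^2}{\mu}\,y_\lambda^2\eqsim\sum_\lambda\frac{(\mu+2^{|\lambda|})^2}{\mu}\,y_\lambda^2 .$$
The last sum is the contribution of the same mode to $|\mathbf w|_{\mathbf G}^2$. So $\hat{\mathbf S}\eqsim\mathbf G$.

Finally, $\mathbf K_X\eqsim\mathbf G^{-1}$ means that $\mathbf K_j\mathbf A\mathbf K_j\eqsim\mathbf C_j^{-1}\mathbf A\mathbf C_j^{-1}$ for each $j$. Evaluated at $\mathbf C_j\mathbf x$, this is (4). ∎

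*Remark 2.* We also have $|\mathbf w|_{\hat{\mathbf S}}\eqsim\|u\|_X$. Indeed, summing (6) over the modes gives $\|u\|_X^2$ with $\|\cdot\|_{V'}$ replaced by the smaller norm $\|v\|_*:=\sup_{0\ne z\in V_L}\langle v,z\rangle_H/\|z\|_V$. For $v\in V_L$, taking $z=v$ and using (2) shows $2^{-L}\|v\|_H\lesssim\|v\|_*$. For any $z\in V$, with $z_L\in V_L$ the minimizer in (1), it follows that
$$\langle v,z\rangle_H\le\|v\|_*\|z_L\|_V+\|v\|_H\|z-z_L\|_H\lesssim\|v\|_*\|z\|_V.$$
So the two dual norms are equivalent on $V_L$.

### 3.2 Construction of $\mathbf K_j$ and $\mathbf K_{\mathbf x}$

For $\tau\ge0$, put $\langle v,w\rangle_\tau:=a(v,w)+\tau\langle v,w\rangle_H$, with norm $\|\cdot\|_\tau$. Orthogonality and adjoints refer to this inner product, and $P_k$ is the orthogonal projector onto $V_k$.

**Smoothing.** We smooth with Gauss–Seidel. The nodes of each level are ordered by $\mathcal O(1)$ colours, with no coupling within a colour, so that one step takes $\mathcal O(1)$ rounds. If a step on level $k$ changes the error $e\in V_L$ into $\tilde e$, then
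$$\langle e,w\rangle_\tau^2\lesssim(4^k+\tau)\,\|w\|_H^2\,\big(\|e\|_\tau^2-\|\tilde e\|_\tau^2\big)\qquad(w\in V_k).\tag{7}$$

To verify this, let $\mathbf Q$ be the lower triangular part, including the diagonal, of the sparse level-$k$ matrix of $\langle\cdot,\cdot\rangle_\tau$. By scaling, its entries are $\mathcal O(\Lambda)$ and its diagonal entries are $\eqsim\Lambda$, where $\Lambda:=2^{-kd}(4^k+\tau)$. The level-$k$ residual $\mathbf r$ produces the correction $\mathbf c=\mathbf Q^{-1}\mathbf r$, and
$$\|e\|_\tau^2-\|\tilde e\|_\tau^2=\mathbf c^\top\operatorname{diag}(\mathbf Q)\,\mathbf c\gtrsim\Lambda|\mathbf c|^2\gtrsim|\mathbf r|^2/\Lambda .$$
Since $\langle e,w\rangle_\tau^2\lesssim|\mathbf r|^22^{kd}\|w\|_H^2$ by (2), we obtain (7).

Let $R_k$ be the error operator of $\nu\ge1$ steps on level $k$. It does not increase $\|\cdot\|_\tau$, it fixes every element of $V_k^\perp$, and $\mathrm{Id}-R_k$ maps into $V_k$. When $4^k\le\tau$, taking $w=e\in V_k$ in (7) shows that each step contracts on $V_k$ by a uniform factor. So there is a $\nu_0$, independent of $k$, $L$ and $\tau$, such that
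$$\|R_ke\|_\tau\le\tfrac14\|e\|_\tau\qquad(e\in V_k,\ 4^k\le\tau,\ \nu\ge\nu_0).\tag{8}$$

**The cycle.** A sweep from coarse to fine has error operator
$$F:=R_L\cdots R_0 .$$
Performing the same relaxations in reverse order gives $F^*$. The ordinary V-cycle has error operator $FF^*$, and we call $F^*F$ the *coarse-first cycle*. Both have norm $\|F\|_\tau^2$. So either one yields a solver spectrally equivalent to $(\mathbf A+\tau\mathbf M)^{-1}$ precisely when
$$\|F\|_\tau\le\rho<1\qquad\text{uniformly in }L\text{ and }\tau\in\{0,1,2,4,\dots\}.\tag{9}$$
This is the multigrid hypothesis of [vVW21].

Fix $\nu\ge\nu_0$ and $m\ge1$. We define $\mathbf K_{\mathbf x}$ and $\mathbf K_j$ by $m$ coarse-first cycles from a zero initial guess, with $\tau=0$ and $\tau=2^j$ respectively. Thus $\mathbf K_j\mathbf C_j$ represents $\mathrm{Id}-E$ with $E=(F^*F)^m$. As $E$ is self-adjoint, these solvers are symmetric.

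They are also fast. The upward sweep restricts the residual to all levels, and then alternately smooths and prolongates. The downward sweep alternately smooths and restricts, and then adds up the prolongated corrections. In both, level $k$ takes $\mathcal O(2^{kd})$ operations in $\mathcal O(1)$ rounds.

The next lemma shows that starting with the upward sweep secures (4).

**Lemma 3.** *Let $\tau\ge1$ and $\nu\ge\nu_0$. Let $E$ be a linear operator on $V_L$ with $\|Ev\|_\tau\le\rho\|Fv\|_\tau$ for all $v$, where $\rho<1$ is fixed. Then $\|(\mathrm{Id}-E)v\|_V\eqsim\|v\|_V$ on $V_L$.*

*Proof.* Put $\omega_k:=1+4^{-k}\tau$. By (1) and (2), there is a constant $C$ such that
$$\|v-P_kv\|_\tau^2\le C\omega_k\|v\|_V^2,\qquad\omega_L\|v\|_V^2\le C\|v\|_\tau^2\qquad(v\in V_L,\ k\ge-1).\tag{10}$$
Take $\|v\|_V=1$, and set $e_{-1}:=v$ and $e_k:=R_ke_{k-1}$. Since $v-e_{k-1}\in V_{k-1}$, we have the orthogonal splitting
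$$e_k=(v-P_kv)+R_kP_ke_{k-1}.$$
Let $\ell$ be the largest $k\le L$ with $4^k\le\tau$. Using (8), (10) and $\omega_{k-1}\le4\omega_k$, we find
$$\frac{\|e_k\|_\tau^2}{\omega_k}\le C+\frac14\,\frac{\|e_{k-1}\|_\tau^2}{\omega_{k-1}}\qquad(0\le k\le\ell).$$
This quotient is at most $C$ for $k=-1$, so it is at most $\frac43C$ for $k=\ell$. Either $\ell=L$ or $\omega_\ell<5$, and in both cases $\|Fv\|_\tau^2\le\|e_\ell\|_\tau^2\lesssim\omega_L$. The second part of (10) now gives
$$\|E^nv\|_V\lesssim\omega_L^{-1/2}\|E^nv\|_\tau\le\omega_L^{-1/2}\rho^n\|Fv\|_\tau\lesssim\rho^n\qquad(n\ge1).$$
Hence $\mathrm{Id}-E$ and its inverse $\sum_{n\ge0}E^n$ are uniformly bounded in $\|\cdot\|_V$. ∎

### 3.3 Uniform convergence of multigrid

In [vVW21], uniform convergence is quoted from [OR00] under *full regularity*: for $w\in H$, the solution $z\in V$ of $a(z,\cdot)=\langle w,\cdot\rangle_H$ satisfies $\|z\|_{H^2(\Omega)}\lesssim\|w\|_H$. This holds, for instance, for convex $\Omega$. We include a direct proof of the multigrid bound.

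**Lemma 4.** *Under full regularity, (9) holds for every $\nu\ge1$.*

*Proof.* For $v\in V_L$, let $e_k$ be as above and put $w_k:=(P_k-P_{k-1})v$. We claim that
$$(4^k+\tau)\|w_k\|_H^2\lesssim\|w_k\|_\tau^2.$$
This is clear for $\tau\ge4^k$. Otherwise, solve $a(z,\cdot)=\langle w_k,\cdot\rangle_H$. Since $\langle z,w_k\rangle_H=a(z,z)\ge0$, regularity and (1) give
$$\|w_k\|_H^2\le\langle z,w_k\rangle_\tau=\langle z-P_{k-1}z,w_k\rangle_\tau\lesssim2^{-k}\|w_k\|_H\|w_k\|_\tau,$$
which proves the claim.

As $v-e_{k-1}\in V_{k-1}$, we have $\|w_k\|_\tau^2=\langle e_{k-1},w_k\rangle_\tau$. Applying (7) to the first step on level $k$ and using the claim, we get $\|w_k\|_\tau^2\lesssim\|e_{k-1}\|_\tau^2-\|e_k\|_\tau^2$. Summation over $k=0,\dots,L$ yields $\|v\|_\tau^2\lesssim\|v\|_\tau^2-\|Fv\|_\tau^2$. ∎

## 4 Parallel complexity

**Theorem 5.** *In the setting of §2, let the spatial solvers be either*

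*(a) the coarse-first cycles of §3.2 with fixed $\nu\ge\nu_0$ and $m\ge1$, where (9) holds (as it does under full regularity); or, more generally,*

*(b) any symmetric fast matrices satisfying $\mathbf K_{\mathbf x}\eqsim\mathbf A^{-1}$ and (4).*

*Fix $\epsilon>0$ and a bound on $\|g\|_{Y'}+\|u_0\|_H$. Then the algorithm returns $u_n^\delta$ with $\|u^\delta-u_n^\delta\|_X\lesssim\epsilon$, and has*

- *serial complexity $\mathcal O(N_tN_{\mathbf x})$;*
- *time-parallel complexity $\mathcal O(\log(N_t)N_{\mathbf x})$;*
- *space-time-parallel complexity $\mathcal O(\log(N_tN_{\mathbf x}))$.*

*Proof.* In case (a), condition (9) gives $\mathbf K_{\mathbf x}\eqsim\mathbf A^{-1}$ and $\|(F^*F)^mv\|_\tau\le\rho\|Fv\|_\tau$, so (4) follows from Lemma 3. It therefore suffices to treat (b).

**The number of iterations.** By Lemma 1, $\mathbf K_X\eqsim\hat{\mathbf S}^{-1}$, so the spectral condition number $\kappa$ of $\mathbf K_X\hat{\mathbf S}$ is bounded. With $\mathbf w$ the exact solution, the standard PCG estimate gives
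$$|\mathbf r_n|_{\mathbf K_X}\eqsim|\mathbf w-\mathbf w_n|_{\hat{\mathbf S}}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n|\mathbf w|_{\hat{\mathbf S}}.$$
By Cauchy–Schwarz,
$$|\mathbf w|_{\hat{\mathbf S}}^2=\mathbf g^\top\mathbf K_Y\mathbf B\mathbf W\mathbf w+\langle u_0,u^\delta(0)\rangle_H\le\big(|\mathbf g|_{\mathbf K_Y}+\|u_0\|_H\big)|\mathbf w|_{\hat{\mathbf S}}.$$
Here $|\mathbf g|_{\mathbf K_Y}\lesssim\|g\|_{Y'}$, because $\mathbf K_Y^{-1}\eqsim\mathbf O\otimes\mathbf A$, the Gram matrix of $\Xi\otimes\Phi_{\mathbf x}$ in $Y$. So PCG stops after $\mathcal O(\log(2+\epsilon^{-1}))$ iterations, and Remark 2 gives the error bound.

**The cost of an iteration.** Write each Kronecker product as a temporal factor times a spatial factor. An iteration then consists of $\mathcal O(1)$ entrywise vector operations and $\mathcal O(1)$ operations of the following two kinds.

- A *temporal* operation applies a fast matrix of size $\mathcal O(N_t)$ independently at each spatial node.
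- A *spatial* operation applies a fast matrix of size $\mathcal O(N_{\mathbf x})$ independently at each of $\mathcal O(N_t)$ temporal indices.

This includes inner products, which we sum along a binary tree, first in space and then in time. It also covers forming $\mathbf W^\top\mathbf f$ and $\mathbf W\mathbf w_n$.

Each such operation takes $\mathcal O(N_tN_{\mathbf x})$ work, which is the serial bound. Parallel in time, each processor treats spatial vectors serially. A spatial or entrywise operation then takes time $\mathcal O(N_{\mathbf x})$, and so does each of the $\mathcal O(\log N_t)$ rounds of a temporal operation. Parallel in space and time, each round takes constant time, and there are $\mathcal O(\log N_t+\log N_{\mathbf x})$ rounds. ∎

*Remark 6.* Any symmetric fast solvers $\tilde{\mathbf K}_j\eqsim\mathbf C_j^{-1}$, as postulated in [vVW21], can be made to satisfy (4) without appeal to (9) or to regularity. Scale them by a fixed constant so that $\tilde{\mathbf K}_j\le\mathbf C_j^{-1}$. Their error operators then satisfy $\|\tilde E\|_\tau\le\rho<1$ uniformly. Now add an upward sweep before and a downward sweep after, with $\nu\ge\nu_0$. The resulting solver is symmetric and fast, and Lemma 3 applies to its error operator $F^*\tilde EF$.

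## 5 A counterexample: the ordinary V-cycle

We show that (4) cannot be replaced by spectral equivalence in Theorem 5. Take $\Omega=(0,1)$, $a(v,w)=\int_\Omega v'w'$, and linear elements on uniform meshes of width $2^{-k-1}$. Use red-black Gauss–Seidel, with the even and odd nodes as colours. Fix any $\nu,m\ge1$, and define the spatial solvers by ordinary V-cycles, so that $E=(FF^*)^m$. They are symmetric and fast, and by Lemma 4, $\mathbf K_{\mathbf x}\eqsim\mathbf A^{-1}$ and $\mathbf K_j\eqsim\mathbf C_j^{-1}$.

**Proposition 7.** *In this setting, let $L$ be sufficiently large, and $J$ sufficiently large depending on $L$. Then $\kappa(\mathbf K_X\hat{\mathbf S})\gtrsim N_{\mathbf x}^2$. Moreover, there are data, depending on the discretization, with $\|g\|_{Y'}+\|u_0\|_H\lesssim1$, for which PCG needs $\gtrsim\log N_{\mathbf x}$ iterations to reach $\epsilon=\frac13$.*

*Proof.* Put $h:=2^{-L-1}$. For fixed $L$ and $\tau\to\infty$, the operators $F$, $F^*$ and $E$ converge to those of the same method for the inner product of $H$. We first study these limits. Relaxing a node $x$ of the finest mesh then replaces the error $e(x)$ by $-\frac14(e(x-h)+e(x+h))$.

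**Smooth errors are not removed.** The interpolants $s_i$ of $\sin(i\pi x)$, $1\le i<1/h$, are orthogonal in both $H$ and $V$, with $\|s_i\|_H\eqsim1$ and $\|s_i\|_V\eqsim i$. Let $v=\sum_{i\le n}b_is_i$ with $n\le1/(4h)$, and put $\gamma_i:=-\frac12\cos(i\pi h)\in[-\frac12,-\frac13]$ for $i\le n$.

The function $R_L^*s_i$ equals $\alpha_is_i$ at even nodes and $\beta_is_i$ at odd nodes, where $\{\alpha_i,\beta_i\}=\{\gamma_i^{2\nu-1},\gamma_i^{2\nu}\}$. Since $e:=F^*v$ differs from $R_L^*v$ by an element of $V_{L-1}$, at odd nodes $x$ we have
$$e(x)-\tfrac12\big(e(x-h)+e(x+h)\big)=\sum_{i\le n}b_i(\beta_i+2\gamma_i\alpha_i)\sin(i\pi x).$$
The numbers $\beta_i$ and $\gamma_i\alpha_i$ have the same sign, so $|\beta_i+2\gamma_i\alpha_i|\ge3^{-2\nu}$. Over the odd nodes, these sines are orthogonal, each with squared Euclidean norm $1/(4h)$. Therefore $\|F^*v\|_H\gtrsim\|v\|_H$. Jensen's inequality, applied in an eigenbasis of $FF^*$, gives $\langle Ev,v\rangle_H\gtrsim\|v\|_H^2$, and so $\|Ev\|_H\gtrsim\|v\|_H$.

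**They come out rough.** The cycle ends by relaxing one colour of the finest mesh. At the nodes of that colour, $w:=Ev$ thus satisfies
$$6w(x)=\big(w(x)-w(x-h)\big)+\big(w(x)-w(x+h)\big).$$
Every remaining interior node has a neighbour of that colour, so $\|w\|_H\lesssim h\|w\|_V$. It follows that $\|Ev\|_V\gtrsim h^{-1}\|v\|_H\gtrsim(nh)^{-1}\|v\|_V$. If $n\le c_0/h$ with $c_0$ a small constant, the same lower bound holds for $(\mathrm{Id}-E)v$.

**The spectrum.** For $v\in\operatorname{span}\{s_i:i\ge n\}$, the inverse estimate gives
$$\|(\mathrm{Id}-E)v\|_V\lesssim h^{-1}\|v\|_H\lesssim(nh)^{-1}\|v\|_V.$$
By the min-max principle, the $n$th largest singular value of $\mathrm{Id}-E$ with respect to $\|\cdot\|_V$ is $\eqsim(nh)^{-1}$ for $n\le c_0/h$. By continuity, this remains true for $\tau=2^J$ with $J$ large.

The squares of these singular values are eigenvalues of the block $\mathbf K_J\mathbf A\mathbf K_J\mathbf C_J\mathbf A^{-1}\mathbf C_J$ of $\mathbf K_X\mathbf G$. By Lemma 1 and min-max again, $\mathbf K_X\hat{\mathbf S}$ has an eigenvalue $\eqsim(nh)^{-2}$ for each $n\le c_0/h$. Comparing $n=1$ with $n=\lfloor c_0/h\rfloor$ proves the first claim.

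**The iteration count.** Letting $n$ run through the powers of a large fixed integer, we can select eigenvalues $\theta_0,\dots,\theta_p$ with $\theta_0\ge1$, $\theta_{i+1}\ge4\theta_i$ and $p\gtrsim\log N_{\mathbf x}$. Let $\mathbf x_i$ be corresponding $\hat{\mathbf S}$-orthonormal eigenvectors, and let $u$ have wavelet coordinates $\mathbf w:=\sum_i2^{-i}\mathbf x_i$. The data $g:=u'+a(u,\cdot)$ and $u_0:=u(0)$ have discrete solution $u$. Their norms are $\lesssim|\mathbf w|_{\hat{\mathbf S}}\lesssim1$ by (5) and Remark 2.

After at most $p$ iterations, the error is $q(\mathbf K_X\hat{\mathbf S})\mathbf w$ for a polynomial $q$ of degree at most $p$ with $q(0)=1$. The residual therefore satisfies
$$|\mathbf r|_{\mathbf K_X}^2=\sum_i4^{-i}\theta_i\,q(\theta_i)^2\ge\max_iq(\theta_i)^2.$$
Lagrange interpolation gives $1=\sum_iq(\theta_i)\prod_{l\ne i}\theta_l/(\theta_l-\theta_i)$. The $i$th product has modulus at most $3^{-i}\prod_{s\ge1}(1-4^{-s})^{-1}\le\frac32\,3^{-i}$. Hence $\max_i|q(\theta_i)|\ge\frac49>\epsilon$, and PCG has not yet stopped. ∎

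The constants in these lower bounds decay exponentially in $m\nu$. The proposition is asymptotic and does not conflict with the moderate iteration counts measured in [vVW21, §5].

## 6 Conclusion

On a tensor-product discretization, the analysis of the wavelet-in-time preconditioner reduces to the scalar identity (6) and one condition, (4), on the spatial solvers. The ordinary V-cycle can violate this condition. On nested quasi-uniform meshes, a uniformly convergent cycle with enough smoothing satisfies it once its two sweeps are exchanged. All three complexity bounds of [vVW21] then follow from a single operation count.
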